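\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand\J{\mathsf{J}}
\newcommand\PJ{\mathsf{PJ}}
\newcommand\CS{\mathsf{CS}}
\newcommand\Tm{\mathsf{Tm}}
\newcommand\LJ{\mathcal{L}_{\mathsf J}}
\newcommand\LP{\mathcal{L}_{\mathsf P}}
\newcommand\NP{\mathrm{NP}}
\newcommand\PSPACE{\mathrm{PSPACE}}
\newcommand\EXP{\mathrm{EXP}}
\newcommand\NEXP{\mathrm{NEXP}}
\newcommand\inn{\operatorname{in}}
\newcommand\out{\operatorname{out}}
\newcommand\Ext{\operatorname{Ext}}
\newcommand\Dem{\operatorname{Dem}}
\newcommand\sur{\operatorname{sur}}
\newcommand\poly{\operatorname{poly}}

\title{The Complexity of Non-Iterated Probabilistic\\ Justification Logic with Credence Axioms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
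\maketitle

\begin{abstract}
The probabilistic justification logic $\PJ$ can state how likely it is that a term $t$ justifies a formula $\alpha$, but it draws no conclusion from this about the probability of $\alpha$. We supply the link by credence axioms $P_{\geq s}\,t{:}\alpha\to P_{\geq f(s)}\alpha$, with one function $f$ for each of finitely many sources of evidence, and we classify the complexity of the resulting logics. The functions are fixed, non-decreasing, continuous and piecewise linear with rational data, and $f(0)=0$. The constant specification is schematic, axiomatically appropriate and decidable in polynomial time.

If all the functions vanish we have $\PJ$, whose satisfiability problem is known to be $\Sigma^p_2$-complete. If all are convex, satisfiability is $\PSPACE$-complete for one non-zero function and $\EXP$-complete for two or more. If some function is not convex, it is $\NEXP^{\NP}$-complete, unless convexity fails only where a function reaches the value $1$. In that case it is $\NEXP$-complete.
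\end{abstract}

\section{Introduction}

In epistemic modal logic the formula $\Box\alpha$ reports a belief and is silent about its origin. Justification logic, which began with Artemov's Logic of Proofs~\cite{Art01}, names the origin. Its formulas $t:\alpha$ are read as
\begin{center}
$t$ is the agent's evidence for $\alpha$.
\end{center}
Kokkinis, Maksimovi\'c, Ognjanovi\'c and Studer~\cite{KMOS} placed non-iterated probability operators $P_{\geq s}$ on top of the basic justification logic $\J$. Their logic $\PJ$ is motivated by the observation that our degree of belief in a statement depends on our evidence: a newspaper report may count for more than a friend's remark. Yet $\PJ$ has no principle that leads from evidence for $\alpha$ to a degree of belief in $\alpha$. For example, $P_{\geq1}\,x{:}p\land P_{\geq1}\lnot p$ is satisfiable.

In this paper we add such a principle. To every source of evidence we assign a function $f$, and for the terms $t$ of this source we adopt the \emph{credence axioms}
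\[
P_{\geq s}\,t{:}\alpha\ \to\ P_{\geq f(s)}\,\alpha .
\]
The probability of having evidence for $\alpha$ plays the role of a belief function in the sense of Dempster and Shafer~\cite{Dem67,Sha76}. The choice $f(s)=s$ asks the agent's probabilities to dominate this belief function, and $f(s)=rs$ corresponds to discounting a source of reliability $r$. A step function gives the principle
\begin{center}
what is probably justified is probably true.
\end{center}

A recurring finding about non-iterated probabilistic logics is that probability costs nothing. Fagin, Halpern and Megiddo~\cite{FHM} proved that their logic of linear probability constraints is $\NP$-complete, like its classical base. Satisfiability in $\J$ is $\Sigma^p_2$-complete when the constant specification is schematic, axiomatically appropriate and decidable in polynomial time~\cite{Kuz00,Mil07,BK12,Ach15}. Kokkinis~\cite{Kok16} showed that the same holds for $\PJ$. In~\cite{Kok18} he extended the method to other base logics and proved that the iterated logic $\mathsf{PPJ}$ of~\cite{KOS} is $\PSPACE$-complete. All these results concern logics without axioms that tie the probabilities to the base modality. In multi-agent justification logic without probabilities, Achilleos~\cite{Ach14,Ach15} showed that interaction axioms can raise the complexity to $\PSPACE$, $\EXP$ and $\NEXP$.

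We determine the cost of the credence axioms, under the same assumptions on the constant specification. We treat every fixed finite list of non-decreasing, continuous, rational piecewise linear functions with $f(0)=0$. The answer is in Figure~\ref{fig:main}.

\begin{figure}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|}
\hline
functions & example & complete for\\
\hline
all zero \cite{Kok16} & $0$ & $\Sigma^p_2$\\
all convex, exactly one non-zero & $s$ & $\PSPACE$\\
all convex, at least two non-zero & $0.9s$ and $0.3s$ & $\EXP$\\
some slope drops, but only at height $1$ & $\min(1,2s)$ & $\NEXP$\\
some slope drops at a height below $1$ & $\min(s,0.9)$ & $\NEXP^{\NP}$\\
\hline
\end{tabular}
\caption{\label{fig:main}Satisfiability with Credence Axioms}
\end{figure}

So every member of the family other than $\PJ$ is $\PSPACE$-hard. The logic of the newspaper and the friend is already $\EXP$-complete, and any failure of convexity gives $\NEXP$-hardness. Our proof of the last line also covers jumps inside $(0,1)$ that stay below height $1$. In particular, the single scheme $P_{\geq1/2}\,t{:}\alpha\to P_{\geq1/2}\,\alpha$ makes satisfiability $\NEXP^{\NP}$-complete.

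The polynomial-size models of~\cite{FHM,Kok16} are no longer available. We show instead that the credence axioms amount to an expansion condition on a graph of exponential size. For $f(s)=s$ this is the condition in the theorems of Hall and Strassen~\cite{Str65}. For convex $f$ we turn it into a flow problem with gains. The $\PSPACE$ bound combines a flow decomposition of the kind used in~\cite{GPT} with a halving argument for parametric shortest paths. That argument goes back to Gusfield~\cite{Gus80}, and bounds for several parameters were obtained by Chillara, Gajjar and Raja (see~\cite{Param}). For the highest lower bound we show that one point of non-convexity can run several independent tests on a single distribution.

Section~\ref{sec:logics} introduces the logics, and Section~\ref{sec:fmp} reduces satisfiability to the expansion condition. Sections~\ref{sec:upper} and~\ref{sec:lower} contain the upper and the lower bounds. Section~\ref{sec:final} discusses the modal analogue and some open cases.

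\section{The logics $\J$, $\PJ$ and $\PJ^F$}\label{sec:logics}

Terms and formulas of the language $\LJ$ are given by
\[
t::=c\mid x\mid (t\cdot t)\mid (t+t)\mid {!t},
\qquad
\alpha::=p\mid\lnot\alpha\mid\alpha\land\alpha\mid t:\alpha .
\]
Here $c$ is a constant, $x$ a variable and $p$ an atomic proposition. The other connectives are abbreviations. The logic $\J$ has finitely many schemes which, with modus ponens, axiomatize classical propositional logic. It also has the schemes
\[
u:(\alpha\to\beta)\to(v:\alpha\to u\cdot v:\beta),
\qquad
(u:\alpha\lor v:\alpha)\to u+v:\alpha .
\]
A \emph{constant specification} $\CS$ is a set of pairs $(c,\alpha)$ in which $\alpha$ is an axiom instance. We fix $\CS$ for the whole paper and assume that it is
\begin{description}[topsep=0.3em,itemsep=0em]
\item[axiomatically appropriate:] each axiom instance is paired with a constant;
\item[schematic:] each constant is paired with exactly the instances of some set of axiom schemes;
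\item[decidable] in polynomial time.
\end{description}
The total specification, which contains all the pairs, is an example.

\begin{definition}[Evaluation]\label{def:eval}
An evaluation $*$ gives a truth value to each atomic proposition and a set $t^*\subseteq\LJ$ to each term, so that:
\begin{enumerate}[label=(\arabic*),topsep=0.3em,itemsep=0em]
\item if $\alpha\to\beta\in u^*$ and $\alpha\in v^*$, then $\beta\in(u\cdot v)^*$;
\item $u^*\cup v^*\subseteq(u+v)^*$;
\item if $(c,\alpha)\in\CS$, then $\alpha\in c^*$, $\ c:\alpha\in(!c)^*$, $\ {!c}:c:\alpha\in(!!c)^*$, and so on.
\end{enumerate}
We put $*\Vdash t:\alpha$ iff $\alpha\in t^*$, and treat the connectives classically.
\end{definition}

The language $\LP$ consists of the Boolean combinations of formulas $P_{\geq s}\alpha$, where $\alpha\in\LJ$ and $s\in[0,1]$ is a rational written in binary. It can express that the probability of $\alpha$ equals $s$, or that it is positive.

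\begin{definition}[Model]
A model consists of a finitely additive probability space $\langle W,H,\mu\rangle$ and an evaluation $*_w$ for each $w\in W$, such that all the sets $[\alpha]=\{w\mid *_w\Vdash\alpha\}$ belong to $H$. It satisfies $P_{\geq s}\alpha$ iff $\mu([\alpha])\geq s$.
\end{definition}

\begin{definition}[Atoms]
An atom of a formula $A$ is a conjunction that contains exactly one of $B$ and $\lnot B$ for each subformula $B$ of $A$ of the form $p$ or $t:\beta$, and nothing else.
\end{definition}

We need only the following facts about $\J$ and $\PJ$.

\begin{theorem}\label{thm:known}
\begin{enumerate}[label=(\arabic*),topsep=0.3em,itemsep=0em]
\item For $T\subseteq\LP$ and $A\in\LP$, the system $\PJ$ derives $A$ from $T$ iff every model of $T$ satisfies $A$ \textup{\cite{KMOS}}.
\item Whether an atom holds under some evaluation is decidable in $\mathrm{coNP}$ \textup{\cite{Kuz00,Kuz08}}.
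\item Satisfiability in $\PJ$ is $\Sigma^p_2$-complete \textup{\cite{Kok16}}.
\end{enumerate}
\end{theorem}

\begin{definition}[Credence Function]
A credence function is a non-decreasing function $f:[0,1]\to[0,1]$ with $f(0)=0$ that is piecewise linear in the following sense. There are finitely many rational breakpoints, including $0$ and $1$, at which $f$ has rational values. Strictly between consecutive breakpoints, $f$ is affine with rational coefficients. Continuity is assumed only where we say so.

A point $s_0\in(0,1)$ is a \emph{bend} of $f$ if $y_0:=\lim_{s\downarrow s_0}f(s)<1$ and there are rationals $\rho>\rho'\geq0$ such that, for all $s$ close to $s_0$,
\begin{equation}\label{eq:bend}
\begin{aligned}
f(s)&\leq y_0+\rho\,(s-s_0)&&\text{if }s\leq s_0,\\
f(s)&= y_0+\rho'(s-s_0)&&\text{if }s> s_0.
\end{aligned}
\end{equation}
\end{definition}

Thus a bend is an interior breakpoint at which $f$ jumps or its slope drops, with $f$ staying below $1$. A continuous $f$ without bends is convex until it reaches $1$. By extending its last piece below $1$ we can write it as $\min(1,g)$, with $g$ convex and piecewise linear.

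\begin{definition}[The Logic $\PJ^F$]
Let $F=(f_1,\dots,f_k)$ be a list of credence functions. Divide the variables into $k$ infinite classes, the \emph{sources}, by their index modulo $k$. Let $\Tm_i$ be the set of terms all of whose variables belong to source $i$. The logic $\PJ^F$ is $\PJ$ with the additional premises
\[
P_{\geq s}\,t{:}\alpha\to P_{\geq f_i(s)}\,\alpha
\qquad(i\leq k,\ t\in\Tm_i,\ \alpha\in\LJ,\ s\in\mathbb{Q}\cap[0,1]).
\]
An \emph{$F$-model} is a model of these formulas. The \emph{$F$-satisfiability problem} asks whether a given $A\in\LP$ has an $F$-model. The list $F$ is not part of the input.
\end{definition}

For $k=1$ the axioms apply to all terms. Each $f_i$ is monotone, and it is continuous at irrational points. So a model is an $F$-model iff
\begin{equation}\label{eq:Fmodel}
\mu([\alpha])\geq f_i\big(\mu([t:\alpha])\big)
\quad\text{for all }i\leq k,\ t\in\Tm_i,\ \alpha\in\LJ .
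\end{equation}
By Theorem~\ref{thm:known}(1), $\PJ^F$ is sound and strongly complete for $F$-models. In particular, $A$ is derivable iff $\lnot A$ is not $F$-satisfiable.

\section{Finite Model Property}\label{sec:fmp}

Condition~\eqref{eq:Fmodel} speaks about infinitely many terms and formulas. In this section we replace it by a finite condition.

\begin{definition}[Expansion]
Let $\mu$ be a probability distribution on a finite set $V$, and let $N(a)\subseteq V$ for each $a\in V$. Write $N(X)=\bigcup_{a\in X}N(a)$. We say that $\mu$ \emph{expands} for $(N,f)$ if
\[
\mu(N(X))\geq f(\mu(X))\quad\text{for all }X\subseteq V .
\]
\end{definition}

It suffices to check sets $X$ all of whose points have positive mass.

Fix $A\in\LP$ of length $n$. Let $V$ be the set of atoms of $A$ that hold under some evaluation, so $|V|\leq2^n$. An atom $a$ determines the truth value of each $\LJ$-subformula $\alpha$ of $A$, and we write $a\models\alpha$ if this value is true. Hence it makes sense to say that a distribution on $V$ satisfies $A$. We put
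\begin{align*}
B_i(a)&=\{\beta\mid t:\beta\text{ is a conjunct of $a$ for some }t\in\Tm_i\},\\
N_i(a)&=\{b\in V\mid b\models\beta\text{ for all }\beta\in B_i(a)\}.
\end{align*}

\begin{theorem}[Finite Model Property]\label{thm:fmp}
The formula $A$ is $F$-satisfiable iff some distribution on $V$ satisfies $A$ and expands for every $(N_i,f_i)$. In that case $A$ has an $F$-model with at most $2^n$ worlds.
\end{theorem}

\begin{proof}
$(\Longrightarrow)$ Take an $F$-model of $A$ and give $a\in V$ the mass of $[a]$. This distribution satisfies $A$. For $i\leq k$ and non-empty $X\subseteq V$ let
\[
\alpha_X=\bigvee_{a\in X}\bigwedge B_i(a),
\]
where an empty conjunction is a tautology. Then $[\alpha_X]$ has mass $\mu(N_i(X))$.

Let $a\in X$, and let $t_1:\beta_1,\dots,t_r:\beta_r$ be its conjuncts with terms in $\Tm_i$. The formula $\beta_1\to(\cdots\to(\beta_r\to\alpha_X))$ is a tautology. Since $\CS$ is axiomatically appropriate, induction on its propositional proof gives a variable-free term $u$ that justifies it under every evaluation. So $t_a=u\cdot t_1\cdots t_r$ justifies $\alpha_X$ wherever $a$ holds. Let $t\in\Tm_i$ be the sum of the terms $t_a$ for $a\in X$. Then $[t:\alpha_X]$ has mass at least $\mu(X)$, and~\eqref{eq:Fmodel} gives $\mu(N_i(X))\geq f_i(\mu(X))$.

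$(\Longleftarrow)$ For $a\in V$ define $*_a$ as follows. The true atomic propositions are those that are conjuncts of $a$. The sets $t^{*_a}$ form the least family that satisfies Definition~\ref{def:eval} and has $\beta\in t^{*_a}$ for each conjunct $t:\beta$ of $a$. Some evaluation satisfies $a$, and its family includes the least one. So the negated conjuncts of $a$ hold under $*_a$ too, that is, $*_a\Vdash a$. With the given distribution we obtain a model of $A$ on $V$.

Let $b\in N_i(a)$. We claim that $t\in\Tm_i$ and $\alpha\in t^{*_a}$ imply $*_b\Vdash\alpha$. We use induction on the generation of the family, noting that $\Tm_i$ is closed under subterms. Formulas that come from conjuncts of $a$ lie in $B_i(a)$, so they hold under $*_b$. Formulas that come from clause~(3) hold under every evaluation. Clauses~(1) and~(2) preserve truth under $*_b$.

The claim says that $N_i([t:\alpha])\subseteq[\alpha]$. So expansion implies~\eqref{eq:Fmodel}.
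\end{proof}

For convex functions, expansion can be expressed by a small linear system. Let $f$ be a continuous convex credence function whose pieces have lengths $\ell_1,\dots,\ell_\kappa$ and slopes $\rho_1\leq\dots\leq\rho_\kappa$. Given $V$ and $N$, form a graph with nodes $V\cup\{\bot\}$. For $a\in V$, $j\leq\kappa$ and $b\in N(a)\cup\{\bot\}$ it has an edge $(a,j,b)$ from $a$ to $b$, with \emph{index} $j$ and \emph{gain} $\rho_j$. For a non-negative vector $z$ on the edges let
\[
\out_z(a)=\sum_{j,b}z(a,j,b),\qquad \inn_z(b)=\sum_{a,j}\rho_j\,z(a,j,b).
\]
We call $z$ a \emph{flow} if $\inn_z\leq\out_z$ at every node. We put $\mu(\bot)=0$.

\begin{lemma}\label{lem:flow}
For such an $f$, a distribution $\mu$ expands for $(N,f)$ iff there is a flow $z$ with $\out_z=\mu$ in which the edges of index $j$ carry total mass $\ell_j$, for each $j$.
\end{lemma}

\begin{proof}
$(\Longleftarrow)$ Given $X$, let $x_j$ be the mass on the edges of index $j$ that start in $X$. Then $0\leq x_j\leq\ell_j$ and $\sum_jx_j=\mu(X)$. As the slopes increase,
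\[
\mu(N(X))\geq\sum_{b\in N(X)\cup\{\bot\}}\inn_z(b)\geq\sum_j\rho_jx_j\geq f(\mu(X)).
\]

$(\Longrightarrow)$ The vectors $z\geq0$ with $\out_z=\mu$ and the required index totals form a non-empty compact convex set $\mathcal Z$. Suppose that none of them is a flow. By separation there is a function $h\geq0$ on the nodes with
\begin{equation}\label{eq:sep}
\sum_bh(b)\inn_z(b)>\sum_bh(b)\mu(b)\quad\text{for all }z\in\mathcal Z .
\end{equation}
For $a\in V$ choose $b_a\in N(a)\cup\{\bot\}$ with least $h$-value, and put $\hat h(a)=h(b_a)$. Cut $[0,1]$ into intervals of lengths $\mu(a)$, in order of decreasing $\hat h(a)$. Let $z(a,j,b_a)$ be the length of the overlap of the interval of $a$ with the $j$-th piece of $f$, and let $z$ vanish elsewhere. Then $z\in\mathcal Z$. Since $N(\{\hat h>\theta\})\subseteq\{h>\theta\}$, expansion gives
\[
\sum_bh(b)\inn_z(b)=\int_0^\infty f\big(\mu\{\hat h>\theta\}\big)\,d\theta
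\leq\int_0^\infty\mu\{h>\theta\}\,d\theta=\sum_bh(b)\mu(b).
\]
This contradicts~\eqref{eq:sep}.
\end{proof}

For $f(s)=s$ the lemma says that $\mu$ is stationary for a Markov chain in which whatever is justified in one state is true in the next.

\section{Complexity: Upper Bounds}\label{sec:upper}

We keep $A$, $n$ and $V$ as above. By Theorem~\ref{thm:known}(2), membership in $V$ is decidable in polynomial space. We begin with a standard fact about linear systems.

\begin{lemma}\label{lem:lp}
Let $\mathcal S$ be a finite system of weak and strict linear inequalities with integer coefficients in $d$ non-negative unknowns.
\begin{enumerate}[label=(\arabic*),topsep=0.3em,itemsep=0em]
\item If $\mathcal S$ is solvable, it has a rational solution of size polynomial in $d$ and in the largest size of a coefficient.
\item Solvability is decidable in space polynomial in $d$ and in the logarithm of the length of $\mathcal S$.
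\end{enumerate}
\end{lemma}

\begin{proof}
Add an unknown $0\leq\varepsilon\leq1$ and replace each strict inequality $L>c$ by $L\geq c+\varepsilon$. The resulting polyhedron lies in the non-negative orthant, so $\mathcal S$ is solvable iff the polyhedron has a vertex with $\varepsilon>0$. A vertex is determined by $d+1$ constraints through Cramer's rule. This gives (1). For (2) we try all choices of $d+1$ constraints. The integer sums, products and determinants involved are computable in polylogarithmic space~\cite{Ber84,Pap94}.
\end{proof}

\begin{theorem}\label{thm:upper}
The $F$-satisfiability problem belongs to
\begin{enumerate}[label=(\arabic*),topsep=0.3em,itemsep=0em]
\item $\NEXP^{\NP}$, for every $F$;
\item $\NEXP$, if all the $f_i$ are continuous and have no bends;
\item $\EXP$, if all the $f_i$ are continuous and convex.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Let $\mu$ be as in Theorem~\ref{thm:fmp}. Record which subformulas $P_{\geq s}\alpha$ of $A$ it satisfies. For each $i$ and $X$, record which breakpoint or open piece of $f_i$ contains $\mu(X)$. These records, the expansion inequalities and $\mu(V)=1$ form a linear system in $|V|$ unknowns with coefficients of size $O(n)$. By Lemma~\ref{lem:lp}(1) we may take $\mu$ of size $2^{O(n)}$. We guess $\mu$, check that it satisfies $A$, and ask the oracle whether some $i$ and $X$ violate expansion.

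(2) Guess $\mu$ as before and write $f_i=\min(1,g_i)$ with $g_i$ convex. Expansion says that
\[
\mu(N_i(X))-g_i(\mu(X))\geq0
\]
whenever $N_i(X)$ misses some $b$ of positive mass. The left side is a submodular function of $X$. For each such $b$ we minimize it over the subsets of $\{a\mid b\notin N_i(a)\}$. This takes time polynomial in $|V|$ and in the size of $\mu$~\cite{GLS}.

(3) Try every truth assignment to the subformulas $P_{\geq s}\alpha$ that makes $A$ true. By Lemma~\ref{lem:flow}, each gives a linear system of size $2^{O(n)}$ in $\mu$ and $k$ flows. We solve it by polynomial-time linear programming~\cite{GLS}.
\end{proof}

For the rest of this section, exactly one function $f$ is non-zero, and it is continuous and convex. We cannot guess a flow in polynomial space. Even the mass on one edge may need exponentially many bits, since gains multiply along a path. We show that a suitable flow nevertheless has a short name.

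Let $P_{\geq s_1}\alpha_1,\dots,P_{\geq s_q}\alpha_q$ be the probabilistic subformulas of $A$, and let $m=q+\kappa$. For an edge $e=(a,j,b)$ define $\chi(e)\in\{0,1\}^m$. Its first $q$ entries record which $\alpha_h$ hold in $a$, and its last $\kappa$ entries form the $j$-th unit vector. The \emph{profile} of $z$ is $\sum_ez(e)\chi(e)$. A profile $\sigma$ is \emph{good} if it ends in $\ell_1,\dots,\ell_\kappa$ and $A$ becomes true when $P_{\geq s_h}\alpha_h$ is read as $\sigma_h\geq s_h$. By Theorem~\ref{thm:fmp} and Lemma~\ref{lem:flow},
\begin{equation}\label{eq:good}
A\text{ is $F$-satisfiable}\iff\text{some flow has a good profile.}
\end{equation}

All walks below have between $1$ and $|V|$ edges. For a walk $W=e_1\dots e_r$ let $g(W)$ be the product of its gains. Let $z_W$ be the sum, over $h\leq r$, of the unit vector of $e_h$ multiplied by the gains of $e_1,\dots,e_{h-1}$. If $W$ leads from $a$ to $b$, then
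\begin{equation}\label{eq:net}
\out_{z_W}-\inn_{z_W}=\mathbf 1_a-g(W)\,\mathbf 1_b .
\end{equation}

\begin{lemma}\label{lem:walks}
Every flow has the same profile as a flow that is a non-negative combination of at most $5m$ vectors $z_W$.
\end{lemma}

\begin{proof}
Introduce a slack variable $u(b)\geq0$ for each node. Consider the equations $\out_z-\inn_z-u=0$ together with the $m$ equations that fix the profile. Choose a non-negative solution $(z,u)$ with minimal support. The columns in its support are linearly independent. Delete all edges outside the support, and let $U$ be the set of nodes with $\out_z>0$. The rows of the other nodes vanish on the support. So the support has at most $|U|+m$ elements.

A \emph{supply} of a node is a positive slack or an incoming edge of positive gain. Each node of $U$ has an outgoing edge and a supply. Call it \emph{ordinary} if it has exactly one of each and the supply is an edge. By the bound on the support, at most $m$ nodes have several outgoing edges, at most $m$ have several supplies, and at most $m$ have positive slack. So at least $|U|-3m$ nodes are ordinary, and at most $4m$ edges start at the other nodes.

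Start a walk with each of these edges. Continue it as long as the last edge is the supply of an ordinary node. Uniqueness of supplies shows that these walks are edge-disjoint and that none leaves a node twice. Every remaining edge starts at an ordinary node, whose supply is again a remaining edge. This map on the remaining edges is injective, so they form disjoint cycles of ordinary nodes.

We have $\inn_z=\out_z$ at ordinary nodes. Hence the restriction of $z$ to any of these walks or cycles $W$ is a multiple of $z_W$. The restrictions to the cycles have disjoint supports and satisfy $\inn=\out$ everywhere. By independence of the columns, their profiles are linearly independent. So there are at most $m$ cycles.
\end{proof}

The \emph{type} of a walk consists of its first node, its last node, and the number of its edges of each index. The type $\tau$ determines the length, the gain $g(\tau)$ and the vector~\eqref{eq:net}. Let $\Sigma(\tau)$ be the set of profiles of the vectors $z_W$ with $W$ of type $\tau$. Let $\Ext(\tau)$ be the set of vertices of its convex hull.

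\begin{lemma}\label{lem:table}
A table of all the pairs $(\tau,\sigma)$ with $\sigma\in\Ext(\tau)$ has length $2^{\poly(n)}$ and can be output using work space $\poly(n)$.
\end{lemma}

\begin{proof}
There are $T\leq(|V|+1)^{\kappa+2}$ types. A type of length $1$ belongs to a single edge. If the length of $\tau$ lies in $(2^d,2^{d+1}]$, then cutting after $2^d$ edges gives
\begin{equation}\label{eq:halve}
\Sigma(\tau)=\bigcup\big(\Sigma(\tau')+g(\tau')\,\Sigma(\tau'')\big).
\end{equation}
The union ranges over the pairs of types that concatenate to $\tau$ and in which $\tau'$ has length $2^d$.

We claim that for every $d$ there are at most $(T^4+1)^{md}$ open convex \emph{cells}, with union dense in $\mathbb R^m$, that have the following property. For each cell $C$ and each type $\tau$ of length at most $2^d$, a single vector $\sigma_C(\tau)\in\Sigma(\tau)$ minimizes $\lambda\cdot\sigma$ over $\Sigma(\tau)$ for all $\lambda\in C$.

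For $d=0$ take $\mathbb R^m$. Now let $C$ be a cell for $d$. Gains are non-negative, so for $\lambda\in C$ the minimum over~\eqref{eq:halve} is attained at a vector $\sigma_C(\tau')+g(\tau')\sigma_C(\tau'')$. There are at most $T^2$ such candidates altogether. At most $T^4$ hyperplanes are orthogonal to differences of distinct candidates, and they cut $C$ into at most $(T^4+1)^m$ open cells. On each of these the order of the candidates is fixed. This proves the claim.

A vector in $\Ext(\tau)$ is the unique minimizer for a non-empty open set of $\lambda$, and this set meets a cell for $d=n$. Hence $|\Ext(\tau)|\leq(T^4+1)^{mn}=2^{\poly(n)}$. Let $Q$ be a common denominator of the slopes. We store the profile of a walk of length $r$ multiplied by $Q^r$. Its entries are then integers of $O(r)$ bits.

The table for length $1$ is computable in polynomial space. Given the table for lengths up to $2^d$, form the vectors in~\eqref{eq:halve} with $\Ext$ in place of $\Sigma$ on the right. They have the same convex hull as $\Sigma(\tau)$. Remove duplicates, and then remove each vector that is a convex combination of at most $m+1$ others of its type. By Carath\'eodory's theorem this leaves $\Ext(\tau)$. By Lemma~\ref{lem:lp}(2), the step needs work space $\poly(n)$. We compose at most $n$ such steps and recompute each bit of an intermediate table when it is needed. The work spaces add up.
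\end{proof}

\begin{theorem}\label{thm:pspace}
If exactly one $f_i$ is non-zero, and it is continuous and convex, then the $F$-satisfiability problem belongs to $\PSPACE$.
\end{theorem}

\begin{proof}
\textbf{Algorithm:} Try all lists of at most $5m(m+1)$ positions in the table, and all truth assignments to the formulas $P_{\geq s_h}\alpha_h$ that make $A$ true. Give each listed entry $(\tau,\sigma)$ a non-negative unknown weight. Require that the weighted sum of the vectors~\eqref{eq:net} be non-negative. Require also that the weighted sum of the profiles end in $\ell_1,\dots,\ell_\kappa$ and agree with the truth assignment. Accept if one of these linear systems is solvable.

A solution gives a flow with a good profile. Conversely, suppose that such a flow exists, and take it in the form given by Lemma~\ref{lem:walks}. The profile of each $z_W$ is a convex combination of at most $m+1$ vectors of $\Ext(\tau)$, where $\tau$ is the type of $W$. Replace $z_W$ by the corresponding combination of walks. This preserves both the profile and~\eqref{eq:net}, so one of the systems is solvable. By~\eqref{eq:good} the algorithm is correct.

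\noindent\textbf{Complexity Evaluation:} A position in the table has polynomially many bits. Each system has polynomially many unknowns and length $2^{\poly(n)}$. Its bits are computable in polynomial space by Lemma~\ref{lem:table}. So Lemma~\ref{lem:lp}(2) decides it in polynomial space.
\end{proof}

\section{Complexity: Lower Bounds}\label{sec:lower}

All our reductions are polynomial-time many-one reductions, and they pass through one intermediate problem.

\begin{definition}[Succinct System]\label{def:system}
A succinct system consists of a set $\Omega$ of bit strings of equal length, a list of \emph{mass constraints} $\mu(E)=s$ or $\mu(E)>0$, and maps $N_1,\dots,N_k$ from $\Omega$ to its powerset. The set $\Omega$ and the \emph{events} $E\subseteq\Omega$ are given by circuits. Each $N_i$ is given by a partition of $\Omega$ into events, on each of which
\[
N_i(w)=\bigcup_{h\leq r}\{w'\in\Omega\mid\psi_h(w')=\varphi_h(w)\}.
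\]
Here $\varphi_h,\psi_h$ are circuits that output bit strings, and $r$ is bounded by a fixed constant. A \emph{solution} is a distribution on $\Omega$ that meets the mass constraints and expands for every $(N_i,f_i)$.
\end{definition}

Any fixed event can serve as one of the $r$ sets, by taking $\varphi_h$ constant. Whenever we do not specify $N_i(w)$, it is $\Omega$, and we call $w$ \emph{passive} for source $i$. A set that contains a passive point never violates expansion for that source.

\begin{lemma}\label{lem:encode}
Solvability of succinct systems reduces to $F$-satisfiability.
\end{lemma}

\begin{proof}
Take an atomic proposition for every input bit and every gate of the circuits. Let $\omega$ say that the gates are evaluated correctly and that the input lies in $\Omega$. We identify $\Omega$ with the valuations that satisfy $\omega$.

Consider an event $S$ of the partition for $N_i$. For each choice of positions $l_1,\dots,l_r$ and bits $b_1,\dots,b_r$, form a \emph{rule} $R$ with the formulas
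\[
\gamma_R=S\land\bigwedge_h(\text{bit $l_h$ of $\varphi_h$ is }b_h),\qquad
\beta_R=\bigvee_h(\text{bit $l_h$ of $\psi_h$ is }b_h),
\]
and give it its own variable $x_R$ of source $i$. There are polynomially many rules. By distributivity, $w'\in N_i(w)$ iff $w'\models\beta_R$ for every rule $R$ of source $i$ with $w\models\gamma_R$. Let $A$ be the conjunction of the mass constraints and
\[
P_{\geq1}\Big(\omega\land\bigwedge_R(\gamma_R\to x_R:\beta_R)\Big).
\]

Suppose that $A$ is $F$-satisfiable, and take a distribution on atoms from Theorem~\ref{thm:fmp}. Each atom $a$ of positive mass determines a point $w_a\in\Omega$. For two such atoms, $b\in N_i(a)$ implies $w_b\in N_i(w_a)$. So the image distribution is a solution.

Conversely, extend each $w\in\Omega$ to the atom $a_w$ in which $x_R:\beta_R$ holds iff $w\models\gamma_R$. This atom is satisfiable, since evaluations are unrestricted on variables. Moreover $a_{w'}\in N_i(a_w)$ iff $w'\in N_i(w)$. So a solution gives a distribution as in Theorem~\ref{thm:fmp}.
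\end{proof}

\begin{theorem}\label{thm:exphard}
Let all the $f_i$ be continuous. The $F$-satisfiability problem is $\PSPACE$-hard if some $f_i$ is non-zero, and $\EXP$-hard if at least two are.
\end{theorem}

\begin{proof}
After renumbering, let $I=\{1\}$ or $I=\{1,2\}$ index non-zero functions. Put $r_i=\max\{s\mid f_i(s)=0\}<1$ for $i\in I$. We may assume $r_1\geq r_2$, where $r_2=0$ if $I=\{1\}$. Let $L\geq1$ bound all the slopes.

Take an alternating polynomial-space machine that halts on all branches, and in which every non-halting configuration $C$ has two successors $C_1,C_2$. If $I=\{1\}$, allow only existential states. These machines capture $\PSPACE$ for $I=\{1\}$ and $\EXP$ for $I=\{1,2\}$~\cite{CKS}. Call a configuration \emph{winning} if the machine accepts from it.

The set $\Omega$ has two points $d_1,d_2$ and the points $(C,b)$, where $C$ is a configuration that is not rejecting and $b\in\{1,2\}$. Let $D_1=\{d_1,d_2\}$ and $D_2=\{d_2\}$. We require that $\mu(D_i)=r_i$ for $i\in I$, and that the initial configuration have positive mass. For $i\in I$ put $N_i(w)=\emptyset$ on $D_i$. For non-halting $C$, let $N_i(C,b)$ consist of the points with configuration $C_b$ if $C$ is existential, and with configuration $C_i$ if $C$ is universal.

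Take a solution, and let $(C,b)$ have positive mass, with $C$ non-halting. The set $D_i\cup\{(C,b)\}$ has mass greater than $r_i$, so $N_i(C,b)$ has positive mass. By induction on the remaining running time, every reachable configuration of positive mass is winning. So the machine accepts.

Conversely, suppose that it accepts. List the reachable winning configurations so that successors come later. Pair each with a value $b$, which for an existential configuration selects a winning successor. Give the $j$-th pair mass $\varepsilon(L+1)^j$, where $\varepsilon$ makes the total $1-r_1$. Give $d_1$ and $d_2$ the masses $r_1-r_2$ and $r_2$.

Let $X$ consist of points of positive mass that are not passive for $i$. If $X\subseteq D_i$, then $f_i(\mu(X))=0$. Otherwise let the $j$-th pair be the last one in $X$. Then $N_i(X)$ contains a later pair, and
\[
\mu(N_i(X))\geq\varepsilon(L+1)^{j+1}\geq L\sum_{h\leq j}\varepsilon(L+1)^h\geq f_i(\mu(X)).\qedhere
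\]
\end{proof}

Applied to a binary counter, this construction gives satisfiable formulas of length $\poly(n)$ all of whose $F$-models have at least $2^n$ worlds. So the small model theorem of~\cite{Kok16} fails for all these logics.

A \emph{succinct CNF} is a circuit that describes a conjunction $\Phi$ of $2^n$ clauses in $2^n$ variables. Clauses and variables are indexed by the integers modulo $2^n$, and each clause has four literals, possibly repeated. Satisfiability of $\Phi$ is $\NEXP$-complete~\cite{Pap94}. Now split the variables by their first bit into \emph{existential} variables $\boldsymbol x$ and \emph{universal} variables $\boldsymbol y$. Deciding $\exists\boldsymbol x\,\forall\boldsymbol y\,\lnot\Phi$ is $\NEXP^{\NP}$-complete~\cite{GLV}. Both facts are the Cook--Levin construction at exponential scale. By padding we may assume that $n$ exceeds any given constant.

The next two reductions use only one source, and we omit its index.

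\begin{theorem}\label{thm:nexphard}
If some $f$ in $F$ is continuous, has no bend and is not convex, then the $F$-satisfiability problem is $\NEXP$-hard.
\end{theorem}

\begin{proof}
The function $f$ first reaches $1$ at some $s_0<1$, and it is convex on $[0,s_0]$. So its slope just before $s_0$ is $1/\theta$ for some $0<\theta<1$. Fix $\delta>0$ such that
\begin{equation}\label{eq:cap}
f(s)\leq1-y\iff s\leq s_0-\theta y\qquad(0<y\leq\delta).
\end{equation}
Let $\Phi$ be a succinct CNF with $2^n(1-\theta)\geq1$. Choose a rational $c>0$ of polynomial size such that $\eta:=(2^n+\frac13+\theta)c\leq\min(\delta,s_0,1-s_0)$. The set $G$ has three kinds of points, and each point $z$ has a \emph{demand} $\Dem(z)\subseteq G$.
\begin{itemize}[topsep=0.3em,itemsep=0.1em]
\item There is one point $o$, of mass $\theta c$. It demands $G$.
\item There is a \emph{heavy} point $(x,b)$ for each variable $x$ and truth value $b$. It demands $o$, $(x+1,0)$ and $(x+1,1)$. The heavy points have total mass $2^nc$.
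\item There is a \emph{light} point for each occurrence of a literal in a clause $j$. It demands the light points of clause $j+1$ and the heavy point that makes the literal true. The light points have total mass $c/3$.
\end{itemize}
These masses are imposed as constraints, so $\mu(G)=\eta$. Let $\Omega=G\cup\{d,e\}$, where $e$ is passive and $\mu(d)=s_0+c-\eta$. Put
\[
N(d)=\{d,e\},\qquad N(w)=\{d,e\}\cup\{z\in G\mid w\in\Dem(z)\}\quad(w\in G).
\]
This is a succinct system.

For $Z\subseteq G$, the largest set $X$ with $N(X)\cap Z=\emptyset$ and $e\notin X$ is $\{d\}\cup(G\setminus\Dem(Z))$. Its mass is $s_0+c-\mu(\Dem(Z))$. Expansion says that, for every $Z$, the value of $f$ at this mass is at most $1-\mu(Z)$. By~\eqref{eq:cap}, expansion is therefore equivalent to
\begin{equation}\label{eq:dem}
\mu(\Dem(Z))\geq c+\theta\mu(Z)\quad\text{for all $Z\subseteq G$ with }\mu(Z)>0 .
\end{equation}

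Suppose that $\mu$ is a solution, and let $h_x=\mu(x,0)+\mu(x,1)$. If $h_x>0$, then~\eqref{eq:dem} gives $h_{x+1}\geq(1-\theta)c+\theta h_x$. So all the $h_x$ are positive, and their minimum $h$ satisfies $h\geq(1-\theta)c+\theta h$, that is, $h\geq c$. By the constraint on the total, every $h_x$ equals $c$.

Now let a light point of clause $j$ have positive mass, and let it demand $(x,b)$. Its demand has mass greater than $c$, while $\mu(x,b)\leq c$. So some light point of clause $j+1$ has positive mass, and also $\mu(x,b)>2c/3$. It follows that every clause has such a light point. Giving each variable a value of greatest mass then satisfies $\Phi$.

Conversely, take a satisfying assignment. Put mass $c$ on each heavy point that agrees with it, and equal masses on one true occurrence from each clause. It suffices to check~\eqref{eq:dem} when all points of $Z$ have positive mass. If $o\in Z$, it follows from $\eta\geq c+\theta\eta$. Otherwise let $Z$ contain $l$ heavy points and light mass $y$. Then $\Dem(Z)$ has light mass $y$. Its remaining mass is at least $c$ if $l=0$, and at least $\theta c+lc$ if $l\geq1$. In both cases this is at least $c+\theta lc$, so~\eqref{eq:dem} holds.
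\end{proof}

It remains to treat a function $f$ with a bend. Fix $s_0,y_0,\rho,\rho'$ as in~\eqref{eq:bend}, and put $\Delta=\rho-\rho'>0$.

\begin{definition}[Tests]
Let $\mu$ be a non-negative measure, of any total mass, on a finite set $G$. A \emph{test} consists of a set $S\subseteq G$, sets $M(w)\subseteq G$ for $w\in S$, and rationals $u,v$. The \emph{surplus} of $Y\subseteq S$ is
\[
\sur(Y)=\mu(M(Y))-\rho'\mu(Y).
\]
The measure \emph{passes} the test if $\sur(Y)\geq\min(\Delta\mu(Y)+u,\,v)$ for all $Y\subseteq S$. It \emph{weakly passes} if $\sur(Y)\geq v$ for all $Y\subseteq S$ with $\Delta\mu(Y)+u>v$.
\end{definition}

The two notions let us treat jumps and drops in slope together. The next lemma is where non-convexity is used. Each test is placed at the bend, and a set that mixes two tests is pushed past the bend, where expansion holds with room to spare.

\begin{lemma}\label{lem:tests}
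Fix $K\geq1$. Let a set $G$ be given with constraints $\mu(E)=s$, one of which fixes $\mu(G)=\eta$, and with $K$ tests $(S_h,M_h,u_h,v_h)$ whose sets $S_h$ are pairwise disjoint. Let all sets and maps be presented as in Definition~\ref{def:system}. In polynomial time one can construct a succinct system such that:
\begin{enumerate}[label=(\arabic*),topsep=0.3em,itemsep=0em]
\item if some measure meets the constraints and passes all the tests, then the system has a solution;
\item if the system has a solution, then some measure meets the constraints and weakly passes all the tests.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a rational $\delta>0$ such that~\eqref{eq:bend} holds on $[s_0-\delta,s_0+K\delta]\subseteq[0,1]$ and $y_0+K\rho\delta\leq1$. Put
\[
\varepsilon=\frac{\Delta\delta}{1+\rho},\qquad
\xi_h=\frac{u_h-v_h}{\Delta},\qquad
\zeta_h=\rho'\xi_h-v_h .
\]
Note that $\varepsilon\leq\min(\delta,\rho\delta)$. Both notions of passing are invariant under multiplying all masses and all $u_h,v_h$ by one positive factor. So we may assume that
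\[
\eta+\sum_h(|\xi_h|+|\zeta_h|)\leq\varepsilon .
\]

Let $\Omega$ be the disjoint union of $G$ and $\{0,\dots,K+1\}^2$. Let $D_h$ be the set of pairs with first entry $h$, and $C_h$ the set of pairs with second entry $h$. For $1\leq h\leq K$ add the constraints
\begin{align*}
\mu(D_0)&=s_0-\delta,&\mu(D_h)&=\delta+\xi_h,\\
\mu(C_0)&=y_0-\rho\delta,&\mu(C_h)&=\rho\delta+\zeta_h .
\end{align*}
These numbers are non-negative; for $C_0$ this follows from $y_0-\rho\delta\geq f(s_0-\delta)$. The numbers in each row sum to at most $1-\eta$. So every measure of mass $\eta$ on $G$ extends to a distribution that meets the new constraints: give the remainders to $D_{K+1}$ and $C_{K+1}$, and make the two entries of a pair independent. Define
\[
N(w)=\begin{cases}
C_0&\text{if }w\in D_0,\\
C_0\cup C_h&\text{if }w\in D_h,\ 1\leq h\leq K,\\
C_0\cup C_h\cup M_h(w)&\text{if }w\in S_h .
\end{cases}
\]
Let $\mu$ meet the constraints, and let $X\neq\emptyset$ contain no passive point. Let $j$ be the number of $h\in\{1,\dots,K\}$ for which $X$ meets $D_h\cup S_h$.

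If $j=0$, then $f(\mu(X))\leq f(s_0-\delta)\leq\mu(C_0)$, so $X$ expands.

If $j\geq2$, then $\mu(X)\leq s_0+(j-1)\delta+\varepsilon$ and $\mu(N(X))\geq y_0+(j-1)\rho\delta-\varepsilon$. Hence
\[
\mu(N(X))-f(\mu(X))\geq(j-1)\Delta\delta-(1+\rho')\varepsilon\geq0 .
\]

If $j=1$, adding $D_0\cup D_h$ to $X$ does not change $N(X)$. So only the sets $X=D_0\cup D_h\cup Y$ with $Y\subseteq S_h$ matter. With $x=\xi_h+\mu(Y)$ we have
\begin{gather*}
\mu(X)=s_0+x,\qquad \Delta x=\Delta\mu(Y)+u_h-v_h,\\
\mu(N(X))=y_0+\rho'x+\sur(Y)-v_h .
\end{gather*}
By~\eqref{eq:bend}, $f(s_0+x)\leq y_0+\rho'x+\min(\Delta x,0)$, with equality if $x>0$. So passing test $h$ implies that all these sets expand, and their expansion implies that test $h$ is weakly passed.
\end{proof}

A short list of constraints cannot prescribe exponentially many masses one by one. A test can force them all to be equal.

\begin{lemma}\label{lem:uniform}
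Let $E$ be an event with prescribed mass $w>0$, and let a circuit $\lambda$ map $E$ to $\{0,1\}^l$. After adding $4l$ points with prescribed masses, there is a test whose set $S$ consists of new points and which has the following property. Passing it and weakly passing it are both equivalent to all the fibres of $\lambda$ having mass $2^{-l}w$.
\end{lemma}

\begin{proof}
For $h\leq l$ and $b\in\{0,1\}$ add a point $g_{h,b}$ of mass $w/\Delta$ and a point $g'_{h,b}$ of mass $\rho'w/\Delta$. Let $S$ consist of the points $g_{h,b}$, and put
\begin{gather*}
M(g_{h,b})=\{g'_{h,b}\}\cup\{z\in E\mid\text{bit $h$ of $\lambda(z)$ is }b\},\\
u=-(l-1)w,\qquad v=(1-2^{-l})w .
\end{gather*}
Then $\sur(Y)=\mu(M(Y)\cap E)$ and $\Delta\mu(Y)+u=(|Y|-l+1)w$.

Suppose that the test is weakly passed. For each fibre there is a set $Y$ of size $l$ such that $M(Y)$ covers exactly the rest of $E$. So each fibre has mass at most $2^{-l}w$, and hence exactly this mass.

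Conversely, let the fibres have equal masses. If $|Y|<l$, then $\Delta\mu(Y)+u\leq0\leq\sur(Y)$. If $|Y|\geq l$, then $Y$ contains both points for some $h$ or one point for every $h$. So $M(Y)$ misses at most one fibre, and $\sur(Y)\geq v$.
\end{proof}

\begin{theorem}\label{thm:tophard}
If some $f$ in $F$ has a bend, then the $F$-satisfiability problem is $\NEXP^{\NP}$-hard.
\end{theorem}

\begin{proof}
Let $\Phi$ be a succinct CNF with $H=2^n$ clauses. We give a constant number of tests. Some of them force the measure to encode an assignment. The last one checks that no choice of the universal variables then satisfies $\Phi$.

\medskip\noindent\textbf{The assignment:}
Fix positive integers $q_1,q_2$ with $\rho'<q_1/q_2<\rho'+\Delta/2$, and let $R=\max(q_1,q_2)$. Take points $(x,b,h)$ for each variable $x$, truth value $b$ and $1\leq h\leq R$. For each $h,h'\leq R$, prescribe mass $2^n$ for the event that consists of all the points $(x,0,h)$ and $(x,1,h')$. Apply Lemma~\ref{lem:uniform} to this event, with $\lambda$ returning $x$. Together these tests say that $\mu(x,b,h)$ is a number $m_{x,b}$ independent of $h$, and that $m_{x,0}+m_{x,1}=1$.

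Add the test
\begin{gather*}
S=\{(x,b,h)\mid h\leq q_2\},\qquad M(x,b,h)=\{(x,b,h')\mid h'\leq q_1\},\\
u=0,\qquad v=q_1-\rho'q_2>0 .
\end{gather*}
Suppose that it is weakly passed, and let $m_{x,b}\geq\frac12$. For $Y=\{(x,b,h)\mid h\leq q_2\}$ we have $\Delta\mu(Y)\geq\Delta q_2/2>v$. Hence $v\,m_{x,b}=\sur(Y)\geq v$, so $m_{x,b}=1$. Thus all the numbers $m_{x,b}$ are $0$ or $1$, and they encode an assignment.

Conversely, suppose that they are all $0$ or $1$. Each pair $(x,b)$ that occurs in $Y$ contributes at least $v$ to the surplus if $m_{x,b}=1$, and contributes $0$ otherwise. So $\sur(Y)\geq v$ if $\mu(Y)>0$, and $\sur(Y)\geq0$ always. The test is passed.

\medskip\noindent\textbf{The check:}
We adapt the usual reduction from satisfiability to the clique problem. Take a point of mass $1$ for each of the $4H$ occurrences of literals in $\Phi$. For each ordered pair $e$ of occurrences, take a point $e$ of mass $(H+2)/\Delta$ and a point $e'$ of mass $\rho'(H+2)/\Delta$. We enforce these masses by prescribing the three totals and applying Lemma~\ref{lem:uniform} to each block with a positive total.

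Let $S$ consist of the pairs $e=(o_1,o_2)$ with $o_1<o_2$ whose occurrences lie in different clauses and are not complementary literals. Let $M(e)$ contain $e'$, $o_1$ and $o_2$. Let it also contain the point $(x,b,1)$ whenever $x$ is existential and the value $b$ for $x$ falsifies the literal at $o_1$ or at $o_2$. Put
\[
u=-(H+2)\Big(\tbinom H2-1\Big),\qquad v=H+1 .
\]

Assume that the earlier tests are weakly passed. Then $\sur(Y)$ is the number of occurrences used by $Y$, plus the number of distinct existential literals at these occurrences that are false in the encoded assignment. Moreover
\[
\Delta\mu(Y)+u=(H+2)\Big(|Y|-\tbinom H2+1\Big).
\]
This is at most $0$ if $|Y|<\binom H2$, and it exceeds $v$ otherwise. So passing and weakly passing both mean that no $Y\subseteq S$ has
\begin{equation}\label{eq:clique}
|Y|\geq\tbinom H2\quad\text{and}\quad\sur(Y)\leq H .
\end{equation}
A set satisfies~\eqref{eq:clique} iff it consists of all the pairs from $H$ occurrences, one in each clause, such that no two are complementary and none is a false existential literal. Such a set exists iff the encoded values of $\boldsymbol x$ extend to an assignment that satisfies $\Phi$.

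\medskip
We have used at most $R^2+5$ tests. Their sets $S$ are pairwise disjoint, each $M(w)$ is a union of at most five sets of the allowed form, and the constraints determine the total mass. If $\exists\boldsymbol x\,\forall\boldsymbol y\,\lnot\Phi$ holds, then a measure encoding a witness meets the constraints and passes all the tests. If some measure meets the constraints and weakly passes all the tests, then it encodes a witness. Lemmata~\ref{lem:tests} and~\ref{lem:encode} complete the reduction.
\end{proof}

We can now collect the bounds. Recall that $\CS$ is schematic, axiomatically appropriate and decidable in polynomial time.

\begin{theorem}[Classification]\label{thm:main}
Let $F$ be a finite list of continuous credence functions. The $F$-satisfiability problem is
\begin{enumerate}[label=(\arabic*),topsep=0.3em,itemsep=0em]
\item $\Sigma^p_2$-complete, if all the functions are zero;
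\item $\PSPACE$-complete, if all are convex and exactly one is non-zero;
\item $\EXP$-complete, if all are convex and at least two are non-zero;
\item $\NEXP$-complete, if some function is not convex but none has a bend;
\item $\NEXP^{\NP}$-complete, if some function has a bend.
\end{enumerate}
Item \textup{(5)} holds without continuity. In each case the derivability problem of $\PJ^F$ is complete for the complementary class.
\end{theorem}

\begin{proof}
In case (1) the credence axioms are valid, so Theorem~\ref{thm:known}(3) applies. The other upper bounds are Theorems~\ref{thm:upper} and~\ref{thm:pspace}. The other lower bounds are Theorems~\ref{thm:exphard}, \ref{thm:nexphard} and~\ref{thm:tophard}. The last claim follows from completeness.
\end{proof}

\section{Final Remarks and Conclusion}\label{sec:final}

The result of~\cite{Kok16} is the first of five cases. Once evidence constrains degrees of belief through continuous credence functions, the complexity depends only on how many sources receive any credence and on where convexity fails.

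It is instructive to compare the credence axioms with factivity, $t:\alpha\to\alpha$. Factivity implies the credence axioms for $f(s)=s$. Nevertheless, satisfiability in the non-iterated probabilistic logic over the factive logic $\mathsf{JT}$ stays in $\Sigma^p_2$, by~\cite{Kuz00,Kok18}. Factivity can be checked in each world separately, whereas the weaker principle relates different worlds.

Items (2)--(5) of Theorem~\ref{thm:main} carry over to satisfiability in the modal analogue. There the base logic is multi-modal $\mathsf K$ and the axioms are $P_{\geq s}\Box_i\alpha\to P_{\geq f_i(s)}\alpha$. Only three steps change.
\begin{itemize}[topsep=0.3em,itemsep=0.1em]
\item In Theorem~\ref{thm:fmp}, the first direction uses the validity of $a\to\Box_i\alpha_X$ for $a\in X$. The second uses the Kripke model on $V$ with the relations $N_i$, which is the largest filtration of the canonical model.
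\item Membership in $V$ is decidable in polynomial space by~\cite{HM92}. This is all that Section~\ref{sec:upper} needs.
\item In Lemma~\ref{lem:encode} we write $\Box_i\beta_R$ for $x_R:\beta_R$. A solution, with the relations $N_i$, is then itself a model of the formula and of the axioms.
\end{itemize}

We have not classified discontinuous credence functions without bends, for which we only have the $\NEXP^{\NP}$ upper bound. Functions that are not piecewise linear, such as $s^2$, are also left open. Finally, the credence axioms compare the probabilities of two events and do not say how these events overlap. It would be interesting to determine the complexity of axioms that bound the conditional probability of $\alpha$ given $t:\alpha$.

\end{document}
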